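# Entanglement assisted sum protocols modulo an odd prime $p$: a sharp threshold at $p+2$ players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ players who must compute an $\mathbb F_p$-valued function of their inputs under a promise, where $p$ is an odd prime. In a *sum protocol*, the players measure a shared finite-dimensional entangled state, each obtains one symbol of $\mathbb F_p$, and the symbols always add up to the function value. Sending them to player 1 costs $(n-1)\log p$ bits. We determine exactly how many players such protocols need to gain an unbounded advantage over classical ones. If $n\le p+1$, then for every function and every promise, a sum protocol can be replaced by one that uses a single GHZ state, and also by a deterministic classical protocol of at most twice the cost. For $n=p+2$, we give an explicit generalized inner product function on inputs of length $m$ that has a sum protocol but requires $\Omega_p(\sqrt m)$ classical bits, even with interaction, shared randomness and bounded error.

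## I. Introduction

Suppose that $n$ players hold inputs satisfying a promise, and that player 1 (Alice) must learn a function of these inputs. Shared entanglement can reduce the number of classical bits that the other players have to send. In the earliest examples, each player measures her system and sends one symbol, and Alice adds the symbols. We call this a sum protocol. It is the same thing as a perfect entangled strategy for a mod-$p$ game. In this work we ask how large a saving sum protocols can achieve.

**Background:** Cleve and Buhrman [2] gave a three-player sum protocol over $\mathbb F_2$ that saves one bit. Buhrman, van Dam, Høyer and Tapp [3] obtained a saving by a factor logarithmic in the number of players.

Our starting point is the work of Meng and Ramamoorthy [1]. There, $n=p$ players hold the points $a+zb$, $z\in\mathbb F_p$, of a line in $\mathbb F_p^m$. The authors compute a generalized inner product by a sum protocol built from GHZ states, phase shifts and the quantum Fourier transform (QFT). It costs $(n-1)\log n$ bits, while their classical protocol costs $(n-1)^2\log n^2$ bits. They establish a strict separation numerically for $n=3$ and leave an analytical separation open.

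**Related Work:** Most earlier results concern $p=2$, that is, XOR games. Bene Watts, Harrow, Kanwar and Natarajan [4] characterized the games won perfectly by GHZ phase strategies. They also found a perfectly winnable six-player game outside this class.

The result closest to ours is due to Bene Watts and Helton [5]: every perfectly winnable three-player XOR game has a perfect GHZ strategy, even in the commuting operator model. Tang, Zhu, Bai, Wang and Chen [6] used the Magnus expansion to show that this commuting operator statement fails for four players.

Bannink, Briët, Buhrman, Labib and Lee [7] bounded the advantage in modular games under the assumption that the shared state is a Schmidt state. Following Briët and Vidick [8], they asked whether a fixed number of players can win XOR games perfectly while the classical bias tends to zero.

Perfect strategies for unsatisfiable two-player linear system games with odd modulus were found recently [9], [10], and [9] identifies the role of polynomial phases of degree $p-1$. Large savings from entanglement in other communication settings appear in [11], [12].

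**Main Contributions:** For every odd prime $p$ we prove the following.

- With $n\le p+1$ players, the method of [1] is universal. Any sum protocol, for any promise and any finite-dimensional state, can be replaced by phase shifts and the QFT on one GHZ state. This is the analogue of [5] for odd primes and finite-dimensional strategies.
- In the same range, sum protocols save at most a factor of two. In particular, no choice of function or promise gives a sum protocol a growing advantage in the setting $n=p$ of [1].
- The range is sharp. We add two players to the line promise of [1], at points of an extension ring. We then exhibit a function with a sum protocol and classical complexity $\Omega_p(\sqrt m)$. This also answers the mod-$p$ analogue of the question in [7], for odd $p$.

Section II sets up the problem. Section III gives the quantum protocol for $p+2$ players, Section IV the classical protocol for at most $p+1$ players, and Section V the lower bound. The longer proofs of lemmas are in the appendices.

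## II. Problem formulation

### A. Classical/Quantum Communication Scenarios

Throughout, $p$ is an odd prime, $\omega^\theta=e^{2\pi\mathrm i\theta/p}$, $[k]=\{1,\dots,k\}$, and logarithms have base 2. Player $i$ holds an element $x_i$ of a finite set $\mathcal X_i$. The promise is that $x=(x_1,\dots,x_n)$ lies in a given set $E$, and Alice must compute $f(x)$ for a given $f:E\to\mathbb F_p$. We assume that $E$ projects onto each $\mathcal X_i$. A message with $\ell$ possible values costs $\log\ell$ bits.

**Definition 1.** A *sum protocol* for $f$ consists of a state on a tensor product of $n$ finite-dimensional spaces and, for each $i$ and $x_i$, a measurement on the $i$-th space with outcome $o_i\in\mathbb F_p$. We require $\sum_i o_i=f(x)$ with probability one for every $x\in E$.

Our classical upper bound uses one deterministic message from each remote player to Alice. Our lower bound allows any number of rounds of broadcast, shared randomness and error probability $1/3$.

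### B. Generalized Inner Product Function with a Promise

Let $L\ge2$, $d=L^2$ and $K=\mathbb F_{p^d}=\mathbb F_p(\lambda)$. Write $\operatorname{Tr}:K\to\mathbb F_p$ for the trace. Put
$$R=K[s,t]/(s,t)^{p+1},\qquad g_k=s^kt^{p-k}\quad(0\le k\le p).$$
Let $P$ be the free $R$-module with basis $e_0,\dots,e_p$. With indices modulo $p+1$, define
$$\rho_k=g_ke_{k+1}-g_{k+1}e_k,\qquad W=P/\langle\rho_0,\dots,\rho_p\rangle .$$
Since $s$ and $t$ annihilate each $\rho_k$, the submodule we divide by is just their $K$-span. The dimension $D=\dim_KW$ depends only on $p$. Thus an element of $W$ is a vector of length $m=DL^2$ over $\mathbb F_p$.

We index the $p+2$ players by
$$\mathcal Z=\mathbb F_p\cup\{\alpha,\beta\}\subset R,\qquad \alpha=\lambda+s,\quad\beta=\lambda^L+t .$$
Any one of them may be Alice. Differences of distinct elements of $\mathcal Z$ are units, because $1,\lambda,\lambda^L$ are linearly independent over $\mathbb F_p$. The promise is that the inputs lie on a line:
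$$E=\{u=(u_z)_{z\in\mathcal Z}:\ u_z=a+zb\text{ for some }a,b\in W\}.$$

For $v\in W$, let $[v]_0\in K$ be the coefficient of $s^{p-1}e_0$. For $1\le l\le p-1$, let $[v]_l\in K$ be the coefficient of $1\cdot e_l$. These are well defined because the relations have degree $p$. Our function is
$$GIP(u)=\operatorname{Tr}\Big([u_1-u_0]_0\prod_{l=1}^{p-1}[u_\alpha]_l\Big).\tag{1}$$
We denote the $p$ linear forms in this product by $\ell_0(u),\dots,\ell_{p-1}(u)$.

## III. Proposed Quantum Protocol

A multilinear form on $W$ is *balanced* if a factor from $R$ can be moved from any argument to any other without changing the value. The $p$-th additive derivative of $GIP$ is the symmetric form
$$\tau(u^1,\dots,u^p)=\operatorname{Tr}\sum_{\pi}\prod_{j=1}^p\ell_{\pi(j)}(u^j),$$
where $\pi$ runs over the bijections $[p]\to\{0,\dots,p-1\}$.

The module $W$ is designed so that $\tau$ is a sum of forms known to single players, and so that these forms cannot be made symmetric. The construction is inspired by Cohn's counterexample to the Poincaré–Birkhoff–Witt theorem in characteristic $p$ [13]. The next lemma is proved in Appendix A.

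**Lemma 1.** *There are $K$-multilinear forms $A_z:W^p\to K$, $z\in\mathcal Z$, with the following properties.*

*(a) $\tau(u^1,\dots,u^p)=\sum_z\operatorname{Tr}A_z(u^1_z,\dots,u^p_z)$ for all $u^1,\dots,u^p\in E$.*

*(b) $A_z(v,\dots,v)=0$ for all $v\in W$.*

*(c) Permuting the arguments changes $A_z$ by a balanced form.*

*(d) $A_0$ is not the sum of a symmetric and a balanced $K$-multilinear form.*

### A. Entanglement Resource and Unitary Transforms Used

*Shared state.* Each player has a register with basis $\{|w\rangle:w\in W\}$. The players share
$$|\psi\rangle=\frac1{|W|}\sum_{u'\in E}\omega^{-GIP(u')}\bigotimes_{z}|u'_z\rangle .$$

*Shift and phase maps.* Define
$$\kappa_z(v,w)=\sum_{k=1}^{p-1}\frac{\operatorname{Tr}A_z(\overbrace{v,\dots,v}^{k},w,\dots,w)}{k!\,(p-k)!},\qquad U_{z,v}|w\rangle=\omega^{-\kappa_z(v,w)}|w+v\rangle .$$

### B. The Quantum Protocol

**Theorem 1.** *For every odd prime $p$ and every $L\ge2$, the function (1) has a sum protocol. Its $p+2$ players can therefore compute it with zero error using $(p+1)\log p$ bits.*

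> **Algorithm 1: Quantum protocol**
> 1. Distribute $|\psi\rangle$.
> 2. Player $z$ measures $U_{z,u_z}$ and obtains the eigenvalue $\omega^{o_z}$.
> 3. The remote players send their symbols $o_z$, and Alice outputs $\sum_zo_z$.

Theorem 1 follows immediately from the next lemma.

**Lemma 2.** *We have $U_{z,v}^p=I$. For every $u\in E$,*
$$\Big(\bigotimes_zU_{z,u_z}\Big)|\psi\rangle=\omega^{GIP(u)}|\psi\rangle .$$

*Proof.* The operator $U_{z,v}^p$ multiplies $|w\rangle$ by $\omega^{-\sum_{j\in\mathbb F_p}\kappa_z(v,w+jv)}$. By Lemma 1(b), the summand is a polynomial in $j$ of degree at most $p-2$. Such a polynomial sums to zero over $\mathbb F_p$.

Expanding the product in (1) and using Lemma 1(a) gives
$$GIP(u+u')=GIP(u)+GIP(u')+\sum_z\kappa_z(u_z,u'_z).$$
Hence the tensor product maps $\omega^{-GIP(u')}|u'\rangle$ to $\omega^{GIP(u)}\omega^{-GIP(u+u')}|u+u'\rangle$. Now sum over $u'\in E$. ∎

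## IV. Proposed Classical Protocol

In this section the promise $E$ and the function $f$ are arbitrary. Call $\nu\in\mathbb Z^E$ a *cycle* if $\sum_{x:\,x_i=\xi}\nu_x=0$ for every $i$ and every $\xi\in\mathcal X_i$.

**Theorem 2.** *Let $p$ be an odd prime, let $2\le n\le p+1$, and let $f:E\to\mathbb F_p$. The following are equivalent.*

*(i) $f$ has a sum protocol.*

*(ii) $\sum_x\nu_xf(x)=0$ in $\mathbb F_p$ for every cycle $\nu$.*

*(iii) There are functions $\theta_i:\mathcal X_i\to[0,p)$ such that, for all $x\in E$, the number $\sum_i\theta_i(x_i)$ is an integer congruent to $f(x)$ modulo $p$.*

*When they hold, $f$ has a sum protocol using one GHZ state of local dimension $p$. It also has a deterministic classical protocol of cost*
$$(n-1)\log\big(p(n-1)\big)\le2(n-1)\log p .$$

The classical protocol rounds the phases, as in [3].

> **Algorithm 2: Classical protocol**
> 1. Each player $i\ge2$ sends $c_i=\lfloor(n-1)\theta_i(x_i)\rfloor$.
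> 2. Alice outputs $\big\lceil\theta_1(x_1)+\frac1{n-1}\sum_{i\ge2}c_i\big\rceil$ modulo $p$.

The main point is that (i) implies (ii). As in [4], [5], we turn a cycle into a word that cancels for every player. This needs two lemmas, proved in Appendices B and C. Only the second restricts the number of players.

**Lemma 3.** *Suppose that $f$ has a sum protocol and that a cycle $\nu$ violates (ii). Then there are a finite $p$-group $H$, normal subgroups $N_1,\dots,N_n$, elements $h_x\in H$ for $x\in E$, and a homomorphism $\chi:H\to\mathbb F_p$ such that*
$$\bigcap_iN_i=1,\qquad h_xN_i\text{ depends only on }x_i,\qquad\sum_x\nu_x\chi(h_x)\ne0.\tag{2}$$

Regard the elements of $E$ and of $\mathcal X_i$ as noncommuting variables, and let $\pi_i$ be the substitution $x\mapsto x_i$. A *Lie polynomial* is a linear combination of the variables and their iterated commutators.

**Lemma 4.** *Let $n\le p+1$. Let $u\in\mathbb Z\langle E\rangle$ be homogeneous of degree $k\ge1$, and suppose that every $\pi_iu$ is a Lie polynomial. Then there are an integer $q$ prime to $p$ and an integral Lie polynomial $\eta$, homogeneous of degree $k$, with $\pi_i\eta=q\,\pi_iu$ for all $i$.*

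*Proof of Theorem 2.* (i)⇒(ii). Let $\nu$ be a cycle. Write $\mathrm F(E)$ for the free group on $E$ and $\gamma_k$ for the lower central series. We use the Magnus–Witt theorem [14, Ch. 5]. It says that the expansion $x\mapsto1+x$ sends an element of $\gamma_k\mathrm F(E)$ to $1+\xi+(\text{higher terms})$, with $\xi$ a Lie polynomial of degree $k$. Moreover, this identifies $\gamma_k/\gamma_{k+1}$ with the integral Lie polynomials of degree $k$.

For each $k\ge2$ we construct $w_k\in\mathrm F(E)$ such that:

- its vector of exponent sums is $q_k\nu$, with $p\nmid q_k$;
- $\pi_iw_k\in\gamma_k\mathrm F(\mathcal X_i)$ for every $i$.

Since $\nu$ is a cycle, we can take $w_2=\prod_xx^{\nu_x}$ in any order. Given $w_k$, let $u$ be the degree-$k$ term of its expansion. The expansion commutes with $\pi_i$, so every $\pi_iu$ is a Lie polynomial. Take $q$ and $\eta$ from Lemma 4, and choose $v\in\gamma_k\mathrm F(E)$ corresponding to $\eta$. Then $w_{k+1}=w_k^qv^{-1}$ has both properties.

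Suppose that $\nu$ violates (ii), and apply Lemma 3. A finite $p$-group is nilpotent, so $\gamma_kH=1$ for some $k\ge2$. Let $h$ be the value of $w_k$ under $x\mapsto h_x$. The induced map to $H/N_i$ factors through $\pi_i$, so $h\in N_i$ for every $i$. Thus $h=1$. However, $\chi(h)=q_k\sum_x\nu_x\chi(h_x)\ne0$, a contradiction.

(ii)⇒(iii). This is the duality of [4]. The cycles form the kernel of the marginal map $\mathbb Z^E\to\bigoplus_i\mathbb Z^{\mathcal X_i}$. By (ii), $\nu\mapsto\sum_x\nu_xf(x)\in\mathbb R/p\mathbb Z$ defines a homomorphism on the image of this map. Since $\mathbb R/p\mathbb Z$ is divisible, it extends to $\bigoplus_i\mathbb Z^{\mathcal X_i}$. Its values on the basis vectors are the required $\theta_i$.

(iii)⇒(i). We follow [1]. The players share $p^{-1/2}\sum_{k=0}^{p-1}|k\cdots k\rangle$. Player $i$ applies $|k\rangle\mapsto\omega^{-k\theta_i(x_i)}|k\rangle$, applies the QFT, and measures. The amplitude of $(o_1,\dots,o_n)$ is proportional to $\sum_k\omega^{k(\sum_io_i-f(x))}$. It vanishes unless $\sum_io_i=f(x)$.

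Finally, consider Algorithm 2. The number that Alice rounds up falls short of the integer $\sum_i\theta_i(x_i)$ by an amount in $[0,1)$, so her output is correct. Each message has $p(n-1)\le p^2$ possible values. ∎

## V. Classical communication complexity lower bound

We now show that Theorem 2 fails with one more player. Expectations are uniform, and implied constants depend only on $p$.

**Theorem 3.** *For every odd prime $p$ there is $\epsilon>0$ such that, for all sufficiently large $L$ and all $f_z:W\to\mathbb C$ with $|f_z|\le1$,*
$$\Big|\mathbb E_{u\in E}\ \omega^{GIP(u)}\prod_{z\in\mathcal Z}f_z(u_z)\Big|<2^{-\epsilon L}.\tag{3}$$
*Consequently, every classical protocol computing (1) with error at most $1/3$ uses $\Omega(\sqrt m)$ bits.*

To deduce the last statement, fix the randomness of a $c$-bit protocol so that its error on uniform inputs is at most $1/3$. Then $\operatorname{Re}\mathbb E\,\omega^{GIP(u)-\mathrm{output}}\ge1/3$. Each of the at most $2^c$ transcripts corresponds to a product set, on which the output depends only on Alice's input. Hence (3) gives $1/3\le2^{c-\epsilon L}$.

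To prove (3), suppose that its left side is at least $2^{-r}$, where $r=\epsilon L\ge1$. For small $\epsilon$ we will construct a decomposition forbidden by Lemma 1(d). By convexity we may assume $|f_z|=1$. We call a number *large*, and a set *dense*, if the number's modulus or the set's density is at least $2^{-O(r)}$.

### A. Tools

For an $\mathbb F_p$-bilinear form $B:W\times W\to\mathbb F_p$, put $\partial_zB(v,w)=B(zv,w)-B(v,zw)$. Ranks are taken over $\mathbb F_p$. The following lemma is where we use the particular points $\alpha$ and $\beta$. Its proof is in Appendix D.

**Lemma 5.** *If $\partial_\alpha B$ and $\partial_\beta B$ have rank at most $q<L/4$, then $B$ is the sum of a balanced form and a form of rank at most $8q^2$.*

Let $W^*$ be the $\mathbb F_p$-dual of $W$. Write $\hat g(\theta)=\mathbb E_ag(a)\omega^{-\theta(a)}$ and $\Delta_vg(a)=g(a+v)\overline{g(a)}$. For a tuple $h$, let $\Delta_h$ be the iterated derivative.

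The next lemma records steps from the proof of the $U^3$ inverse theorem [15], [16], with the polynomial bounds supplied by [17]. Details are in Appendix E. All complex functions in it are bounded by 1.

**Lemma 6.** *(a) If $M$ is bilinear and $\mathbb E_{v,w}\,b_1(v)b_2(w)b_3(v+w)\omega^{M(v,w)}$ is large, then $M-M^T$ has rank $O(r)$.*

*(b) Suppose that $\widehat{\Delta_vg}(\theta(v))$ is large for all $v$ in a dense set $Y\subseteq W$. Then there is a symmetric bilinear form $S$ such that $\theta(v)-S(v,\cdot)$ is constant on a dense subset of $Y$. Moreover, $\mathbb E_ag(a)\omega^{-Q(a)}$ is large for some $Q(a)=\frac12S(a,a)+(\text{linear})$.*

The *box* of $h,h'\in W^k$ consists of the points $h^\sigma$, $\sigma\in\{0,1\}^k$, whose $l$-th entry is $h_l$ if $\sigma_l=0$ and $h'_l$ otherwise. Write $\square_{h,h'}\Phi=\sum_\sigma(-1)^{k-|\sigma|}\Phi(h^\sigma)$.

If $|b_l|\le1$ and $b_l$ does not depend on $h_l$, then $k$ applications of Cauchy–Schwarz give
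$$\Big|\mathbb E_h\Phi(h)\prod_{l=1}^kb_l(h)\Big|^{2^k}\le\mathbb E_{h,h'}\prod_\sigma\mathcal C^{k-|\sigma|}\Phi(h^\sigma),\tag{4}$$
where $\mathcal C$ is complex conjugation. Similarly, $k$ applications of Jensen's inequality give the *grid bound*: a subset of $W^k$ of density $\delta$ contains a random grid with $q$ independent points per side with probability at least $\delta^{q^k}$.

### B. Proof of the Correlation Bound

Identify $u\in E$ with its pair $(a,b)$, so that $u_0=a$. Define
$$G(u)=\omega^{GIP(u)}\prod_{z\ne0}f_z(u_z),\qquad\Psi(a)=\mathbb E_bG(a,b).$$
For $z\ne0$ and $v\in W$, let $v^{(z)}\in E$ be the pair $(v,-z^{-1}v)$. Its entry at $z'$ is $(1-z'/z)v$. In particular, its entry at $0$ is $v$ and its entry at $z$ is $0$.

**Claim 1.** *There are a dense set $X\subseteq W^{p-1}$ and a map $\theta:X\to W^*$ such that $\widehat{\Delta_h\Psi}(\theta(h))$ is large for all $h\in X$.*

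*Proof.* By Cauchy–Schwarz, $\mathbb E_uG(u)\overline{\Psi(u_0)}=\mathbb E|\Psi|^2\ge2^{-2r}$. Replace $u$ by $u+\sum_{z\ne0}h_z^{(z)}$, with the $h_z$ uniform. The factor $f_z$ does not depend on $h_z$. Apply (4) for each $u$ and average. This removes every $f_z$, and the $p+1$ derivatives annihilate $GIP$, which has degree $p$. We find that
$$\mathbb E_{h\in W^{p+1}}\mathbb E_a\Delta_h\Psi(a)=\mathbb E_{h\in W^{p-1}}\sum_\theta|\widehat{\Delta_h\Psi}(\theta)|^4$$
is large. The claim follows from Parseval's identity. ∎

Set $\varphi(h)=\operatorname{Tr}A_0(h,\cdot)-\theta(h)\in W^*$. For $k\in[p-1]$, let $h_{-k}$ be $h$ without its $k$-th entry. A *$k$-line* is obtained by fixing $h_{-k}$. For $y\in W^{p-2}$, write $A_0^k(y;v,w)$ for $A_0$ with $v$ in position $k$, $w$ in position $p$, and $y$ in the remaining positions.

**Claim 2.** *After replacing $X$ by a dense subset, there are forms*
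$$B_{k,y}=\operatorname{Tr}A_0^k(y;\cdot,\cdot)-S_{k,y},\qquad S_{k,y}\text{ symmetric},$$
*such that the following hold for every $k\in[p-1]$.*

*(a) $\varphi(h)-B_{k,h_{-k}}(h_k,\cdot)$ is constant on each $k$-line of $X$.*

*(b) If the box of $y,y'$ lies in the projection $\{h_{-k}:h\in X\}$, then $\partial_\alpha\square_{y,y'}B_k$ and $\partial_\beta\square_{y,y'}B_k$ have rank $O(r)$.*

*Proof.* Both properties pass to subsets, so we treat one $k$ at a time.

Keep only the $k$-lines on which $X$ has at least half its overall density. On the line $h_{-k}=y$, apply Lemma 6(b) to $\Delta_y\Psi$ and keep the resulting subset. This gives $S_{k,y}$ and proves (a). It also gives polynomials $Q_y$ such that $\mathbb E_a\Delta_y\Psi(a)\omega^{-Q_y(a)}$ is large for all $y$ in a dense set $Y\subseteq W^{p-2}$. Every retained line is dense, so we may still replace $Y$ by any dense subset.

Fix $z\in\{\alpha,\beta\}$, and list $\mathcal Z\setminus\{0,1,2,z\}$ as $z_1,\dots,z_{p-2}$. We move the derivatives from $\Psi$ to $G$ by the dual–difference interchange of Peluse and Prendiville [18]. For suitable constants $\zeta_y$ of modulus one, the average
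$$\mathbb E_{y,a}\mathbf 1_Y(y)\,\zeta_y\,\omega^{-Q_y(a)}\Delta_y\Psi(a)$$
is large. One factor of $\Delta_y\Psi(a)$ is
$$\Psi\Big(a+\sum_ly_l\Big)=\mathbb E_bG\Big((a,b)+\sum_ly_l^{(z_l)}\Big),$$
and every other factor omits some $y_l$. Apply (4) in $y$ for each $(a,b)$ and average. For a dense set of pairs $(y,y')$, the box lies in $Y$ and
$$\mathbb E_u\,\Delta_{w_1,\dots,w_{p-2}}G\Big(u+\sum_ly_l^{(z_l)}\Big)\,\omega^{-\square Q(u_0)}\tag{5}$$
is large. Here $w_l=(y'_l-y_l)^{(z_l)}$ and $\square=\square_{y,y'}$.

The factor $f_{z_l}$ disappears from (5), because $w_l$ vanishes at $z_l$ and $|f_{z_l}|=1$. What remains is a product of bounded functions of $u_1$, $u_2$ and $u_z$ with a polynomial phase of degree at most two. The second derivative of that polynomial is the symmetric form
$$\Theta(u,u')=\tau(w_1,\dots,w_{p-2},u,u')-\square S_k(u_0,u'_0).$$
Use the symmetry of $\tau$ to put $u,u'$ in positions $k,p$, and apply Lemma 1(a). The terms of the players $z_l$ vanish, so
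$$\Theta(u,u')=B(u_0,u'_0)+\sum_{j\in\{1,2,z\}}\Theta_j(u_j,u'_j),\qquad B=\square B_k,$$
for some bilinear forms $\Theta_j$.

Put $\mu_j=(1-z/j)^{-1}$ for $j=1,2$, and parametrize $E$ by $u=(\mu_1v)^{(1)}+(\mu_2w)^{(2)}$. Then $u_1$ is a unit times $w$, $u_2$ is a unit times $v$, and $u_z=v+w$. Lemma 6(a) therefore applies to the cross term
$$M(v,w)=\Theta\big((\mu_1v)^{(1)},(\mu_2w)^{(2)}\big)=B(\mu_1v,\mu_2w)+\Theta_z(v,w).$$
Since $\Theta$ is symmetric, $M(w,v)=B(\mu_2v,\mu_1w)+\Theta_z(v,w)$. Thus $B(\mu_1v,\mu_2w)-B(\mu_2v,\mu_1w)$ has rank $O(r)$. Multiplying both $v$ and $w$ by $(\mu_1\mu_2)^{-1}$ turns this form into $\frac12\partial_zB$.

Fix a $y$ that has a dense set of such partners $y'$, and replace $Y$ by that set. On the new $Y$, the function $y'\mapsto\partial_zB_{k,y'}$ is a form of rank $O(r)$ plus terms that each omit an entry of $y'$. Those terms cancel in every box sum. This proves (b) for $z$. Carry out the argument first for $\alpha$ and then for $\beta$. ∎

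Let $\Omega_{k,y}(v,w)=A_0^k(y;v,w)-A_0^k(y;w,v)$.

**Claim 3.** *If $\epsilon$ is small enough, there are a set $X'\subseteq W^{p-1}$ of density $2^{-O(r^2)}$ and a map $\phi:X'\to\operatorname{Hom}_K(W,K)$ with the following property. On each $k$-line $v_{-k}=y$ of $X'$,*
$$\phi(v)=C_{k,y}(v_k,\cdot)+\text{constant},$$
*where $C_{k,y}$ is a balanced $K$-bilinear form and $C_{k,y}-C_{k,y}^T=\Omega_{k,y}$.*

*Proof.* By the grid bound, there is an $h$ for which the set $X'$ of all $v$ such that the box of $h,h+v$ lies in $X$ is dense. Define $\phi$ by $\operatorname{Tr}\circ\,\phi(v)=\square_{h,h+v}\varphi$. By Claim 2(a),
$$\operatorname{Tr}\circ\,\phi(v)=B'_{k,v_{-k}}(v_k,\cdot),\qquad B'_{k,y}=\square_{h_{-k},\,h_{-k}+y}B_k .$$

By Claim 2(b) and Lemma 5, $B'_{k,y}$ is a balanced form plus a form $N_{k,y}$ of rank $O(r^2)<d/2$. Since the trace pairing is nondegenerate, the balanced form equals $\operatorname{Tr}C_{k,y}$ for a unique balanced $K$-bilinear form $C_{k,y}$.

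The forms $S_{k,y}$ are symmetric and $A_0$ is multilinear, so $B'_{k,y}-(B'_{k,y})^T=\operatorname{Tr}\Omega_{k,y}$. Hence $\operatorname{Tr}(\Omega_{k,y}-C_{k,y}+C_{k,y}^T)$ has rank less than $d$. The trace of a nonzero $K$-bilinear form has rank at least $d$. Therefore $C_{k,y}-C_{k,y}^T=\Omega_{k,y}$.

Finally, for each $k$ in turn, keep on every $k$-line only the points with the most frequent value of $N_{k,y}(v_k,\cdot)$. Each such step retains a fraction $p^{-O(r^2)}$ of the points. ∎

We now finish the proof. Choose a random grid in $W^{p-1}$ with $D+1$ points per side. It lies in $X'$ with probability at least $2^{-O(r^2)}=2^{-O(\epsilon^2d)}$. The probability that some side is affinely dependent over $K$ is at most $2p\cdot p^{-d}$. So for small $\epsilon$ and large $L$, the set $X'$ contains a grid whose sides are affine bases of $W$ over $K$.

Let $\Phi$ be the unique map on $W^{p-1}$ that is $K$-affine in each argument and agrees with $\phi$ on this grid. For fixed $v_{-k}=y$, the linear part of $\Phi$ in $v_k$ is a bilinear form $\tilde C_{k,y}$. If $y$ comes from the grid, then $\tilde C_{k,y}=C_{k,y}$. For such $y$ and every $c\in R$, we thus have
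$$\tilde C_{k,y}(cv,w)=\tilde C_{k,y}(v,cw),\qquad\tilde C_{k,y}-\tilde C_{k,y}^T=\Omega_{k,y}.\tag{6}$$
Both sides of these identities are $K$-affine in each entry of $y$. Hence (6) holds for all $y$.

Let $C(v_1,\dots,v_{p-1},w)$ be the part of $\Phi(v)(w)$ that is linear in every argument. Take the corresponding part of (6). The first identity shows that $C$ is balanced. The second shows that $A_0-C$ is invariant under every transposition $(k\ p)$, and so is symmetric. This contradicts Lemma 1(d) and proves Theorem 3. ∎

**Remark 1.** We have $GIP(cu)=c\,GIP(u)$ for $c\in\mathbb F_p$, so (3) holds for every nonzero multiple of $GIP$. Classical players who do not communicate therefore produce symbols with the correct sum, on uniform inputs, with probability at most $1/p+2^{-\epsilon L}$. Entangled players always do.

**Remark 2.** Adding players with constant inputs extends the separation to every $n\ge p+2$. So for fixed $n\ge2$ and odd prime $p$, the functions with a sum protocol have bounded classical complexity if and only if $n\le p+1$. Theorem 2 does not cover entangled protocols with error or with other decoding rules. We also do not determine whether $\sqrt m$ is the largest possible order of growth.

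## Appendix A: Proof of Lemma 1

The $p$-th tensor power of $P$ over $R$ has a $K$-basis of elements $g\,e_{k_1}\otimes\dots\otimes e_{k_p}$, where $g$ is a monomial. Call such an element *admissible* if $\{k_1,\dots,k_p\}=\{0,\dots,p\}\setminus\{k\}$ and $g=g_k$ for some $k$. For $j\in[p]$, define a $K$-linear functional $\Lambda_j$ as follows. On an admissible element it equals $\#\{i:k_i<k_j\}$, and on all other basis elements it is zero. Write $\bar c$ for the constant term of $c\in R$.

We first evaluate $\Lambda_j(c\,v_1\otimes\dots\otimes v_p)$ when $v_i=\rho_k$. Since $\rho_k$ has top degree, only the constant terms of $c$ and of the other arguments matter. We may thus take the other arguments to be basis vectors $e_l$. Both terms of $\rho_k$ contribute zero unless these vectors are exactly the $e_l$ with $l\ne k,k+1$.

In that case, for $k<p$, replacing $e_{k+1}$ by $e_k$ changes none of the counts. For $k=p$, replacing $e_0$ by $e_p$ lowers every count by one modulo $p$. Therefore
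$$\Lambda_j(c\,v_1\otimes\dots\otimes v_p)=\begin{cases}0,&v_i=\rho_k,\ k<p,\\[2pt]\bar c\sum_\pi\prod_{i'\ne i}[v_{i'}]_{\pi(i')},&v_i=\rho_p,\end{cases}\tag{7}$$
where $\pi$ runs over the bijections $[p]\setminus\{i\}\to[p-1]$. Note that the right side does not depend on $j$.

The term $g_pe_0$ occurs only in the relation $\rho_p$. Choose a $K$-linear section $v\mapsto\tilde v$ of $P\to W$ whose values have coefficient zero on $g_pe_0$. Let $c_z=c\prod_{z'\ne z}(z-z')^{-1}$, with the unit $c$ chosen so that $c_\alpha=-1$. Define
$$A_z(v_1,\dots,v_p)=\Lambda_1(c_z\,\tilde v_1\otimes\dots\otimes\tilde v_p).$$

(a) As $|\mathcal Z|=p+2$, Lagrange interpolation gives $\sum_zc_zz^k=0$ for $0\le k\le p$. If $u^j_z=a^j+zb^j$, it follows that
$$\sum_zc_z\bigotimes_{j=1}^p(\tilde a^j+z\tilde b^j)=0.\tag{8}$$
The difference $\tilde a^j+z\tilde b^j-\tilde u^j_z$ is a combination of the $\rho_k$. Comparing coefficients of $g_pe_0=s^pe_0$ shows that $\rho_p$ has coefficient $[b^j]_0=\ell_0(u^j)$ if $z=\alpha$, and zero otherwise. Tensors containing two relations vanish by degree. Applying $\Lambda_1$ to (8) and using (7), we obtain
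$$\sum_zA_z(u_z^1,\dots,u_z^p)-\sum_\pi\prod_j\ell_{\pi(j)}(u^j)=0,$$
with $\pi$ as in the definition of $\tau$. Now take traces.

(b) The tensor $c_z\tilde v^{\otimes p}$ has equal coefficients on all reorderings of an admissible element. The sum of $\Lambda_1$ over these reorderings is $(p-1)!\,(0+1+\dots+(p-1))$. This is zero because $p$ is odd.

(c) Permuting the arguments replaces $\Lambda_1$ by some $\Lambda_j$. By (7), $\Lambda_j-\Lambda_1$ vanishes whenever an argument is a relation. It therefore factors through the $p$-th tensor power of $W$ over $R$.

(d) For $0\le k\le p$, list the vectors $e_l$, $l\ne k$, in increasing order. Let $\mathbf v_k^\pm$ be this tuple with its entry $e_{k\pm1}$ multiplied by $g_k$, where indices are taken modulo $p+1$. For a form $C$, set
$$I(C)=\sum_{k=0}^p\big(C(\mathbf v_k^+)-C(\mathbf v_k^-)\big).$$
If $C$ is balanced, every summand is zero. In $W$, the tuple $\mathbf v_k^+$ is a reordering of $\mathbf v_{k+1}^-$. Hence $I(C)=0$ also when $C$ is symmetric.

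To evaluate $A_0$ on these tuples, (7) lets us use the displayed entries as lifts, except that $g_pe_0$ must be replaced by $g_0e_p$. This exception occurs only in the first entry of $\mathbf v_p^+$, whose count becomes $p-1$. In every other tuple, the first entry has count zero. Thus $I(A_0)=-\bar c_0\ne0$. ∎

## Appendix B: Proof of Lemma 3

*A finite group.* By purification and Naimark dilation, we may assume a pure state $\psi$ and projective measurements $\{\Pi_{i,x_i}^o\}_o$. Put $U_{i,x_i}=\sum_o\omega^o\Pi^o_{i,x_i}$. Then $U_{i,x_i}^p=I$, and correctness says that
$$\Big(\bigotimes_iU_{i,x_i}\Big)\psi=\omega^{f(x)}\psi\qquad(x\in E).$$
Rescale $\psi$ so that one coordinate is 1. Consider the ring generated by $\omega$, $1/p$, and the entries of $\psi$ and of all the $U_{i,x_i}$. It is finitely generated, so its quotient by a maximal ideal is a finite field. There $\psi\ne0$, and $\omega$ still has order $p$ because $\prod_{k=1}^{p-1}(1-\omega^k)=p$ is a unit.

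Over this field, the tuples $h_x=(U_{i,x_i})_i$ generate a finite group $H$. Let $N_i$ be the kernel of its $i$-th projection. Define $\chi$ by requiring that $h$ act on $\psi$ as $\omega^{\chi(h)}$. Then (2) holds.

Now choose data satisfying (2) with $H$ finite and of least possible order. We show that $H$ is a $p$-group.

*$H$ is solvable.* Otherwise $H$ has a nonabelian chief factor. Let $C$ be its centralizer. The factor embeds in $H/C$ as a perfect minimal normal subgroup $A$ with trivial centralizer. Thus every nontrivial normal subgroup of $H/C$ contains $A$.

Put $I=\{i:N_i\le C\}$ and $M=\bigcap_{i\notin I}N_i$, with $M=H$ if $I=[n]$. An iterated commutator of the $N_i$, $i\notin I$, lies in $M$. Its image in $H/C$ contains $A$, since $A$ is perfect. So the image of $M$ contains $A$. In particular $M\ne1$, and hence $I\ne\emptyset$.

The Frattini subgroup of $H/C$ is nilpotent, so some maximal subgroup $H'/C$ does not contain $A$. Then $H=MH'$. Write $h_x=y_xh'_x$ with $h'_x\in H'$, choosing $y_x\in M$ as a function of the coset $h_xC$.

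For $i\in I$, the element $y_x$ depends only on $x_i$. For $i\notin I$, it lies in $N_i$. In both cases $h'_xN_i$ depends only on $x_i$. Since $I\ne\emptyset$ and $\nu$ is a cycle, $\sum_x\nu_x\chi(y_x)=0$. Therefore $H'$, the subgroups $N_i\cap H'$ and the elements $h'_x$ satisfy (2). This contradicts minimality.

*$H$ is a $p$-group.* By Hall's theorem, $H=H_pH_{p'}$, where $H_p$ is a Sylow $p$-subgroup and $H_{p'}$ is a subgroup of order prime to $p$. Factor $h_x=h'_xh''_x$ accordingly. The images of these two subgroups in $H/N_i$ intersect trivially, so $h_xN_i$ determines $h'_xN_i$. Also $\chi(h''_x)=0$. Thus $H_p$ and the elements $h'_x$ satisfy (2), and minimality gives $H=H_p$. ∎

## Appendix C: Proof of Lemma 4

We work over $\mathbb Z_{(p)}$, the ring of rationals with denominator prime to $p$. An *arrangement* is a free module $V$ of finite rank with submodules $N_1,\dots,N_n$ such that each sum $N_I=\sum_{i\in I}N_i$ is a direct summand.

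For $I\subseteq[n]$, let $\mathcal K_I$ be the ideal of the tensor algebra $T(V)$ consisting of the elements that vanish in $T(V/N_i)$ for all $i\in I$. Define $\mathcal J_I\subseteq\operatorname{Sym}(V)$ in the same way. For $I=\emptyset$ these are the whole algebras. The main step is the following lifting statement.

**Lemma 7.** *If $1\le n\le p+1$, the natural map $\mathcal K_{[n]}\to\mathcal J_{[n]}$ is surjective.*

### A. Regularity bounds

Let $M$ be a finitely generated graded module over a polynomial ring over a field, with homogeneous maximal ideal $\mathfrak m$. The statement $\operatorname{reg}M\le q$ means that each local cohomology module $H^a_{\mathfrak m}(M)$ vanishes in degrees above $q-a$. The next claim and its proof are due to Derksen and Sidman [19].

**Claim 4.** *Let $M$ be generated in degree zero, let $q\ge1$, and let $N_1,\dots,N_n$ be spaces of linear forms that together generate $\mathfrak m$. Suppose that for each $i$ there is a graded surjection $M\to M_i$ whose kernel is annihilated by $N_i$, with $\operatorname{reg}M_i\le q-1$. Then $\operatorname{reg}M\le q$.*

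*Proof.* Extend the field so that it is infinite, and induct on the number of variables. The case of no variables is clear. For a general linear form $\xi$, we have [20, Ch. 4]
$$\operatorname{reg}M=\max\{\operatorname{reg}H^0_{\mathfrak m}(M),\ \operatorname{reg}M/\xi M\},$$
and likewise for each $M_i$. By induction, $\operatorname{reg}M/\xi M\le q$.

An element of $H^0_{\mathfrak m}(M)$ of degree above $q$ therefore equals $\xi g$ for some $g$ of degree at least $q$. Since $\xi$ is a nonzerodivisor on $M/H^0_{\mathfrak m}(M)$, we have $g\in H^0_{\mathfrak m}(M)$. Its image in every $M_i$ is then zero. So all the $N_i$ annihilate $g$, and $\xi g=0$. ∎

Put $M_I=\operatorname{Sym}(V)/\mathcal J_I$. This module is torsion-free over $\mathbb Z_{(p)}$, since it embeds in $\bigoplus_{i\in I}\operatorname{Sym}(V/N_i)$. We have
$$\operatorname{reg}(M_I/pM_I)\le|I|-1\qquad(I\ne\emptyset).\tag{9}$$
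This is clear for $|I|=1$. In general we may assume $N_I=V$, because a complement of $N_I$ only adds free variables. The kernel of $M_I\to M_{I\setminus i}$ is annihilated by $N_i$, also after reduction modulo $p$. So (9) follows from Claim 4 by induction.

**Claim 5.** *Suppose that $N_{[n]}=V$ and $1\le n\le p+1$.*

*(a) If $n\ge2$, then $\mathcal J_{[n]}$ and $\mathcal J'=\sum_iN_i\mathcal J_{[n]\setminus i}$ agree in all degrees at least $n$.*

*(b) The following complex of signed inclusions is exact in degree $p$:*
$$0\to\mathcal K_{[n]}\to\bigoplus_{|I|=n-1}\mathcal K_I\to\bigoplus_{|I|=n-2}\mathcal K_I\to\dots\to\mathcal K_\emptyset\to0.\tag{10}$$

*Proof.* (a) Let $M'=\operatorname{Sym}(V)/\mathcal J'$. The kernel of $M'\to M_{[n]\setminus i}$ is annihilated by $N_i$. By Claim 4 and (9), $\operatorname{reg}(M'/pM')\le n-1$.

Since $M_{[n]}$ is torsion-free, $(\mathcal J_{[n]}/\mathcal J')\otimes\mathbb F_p$ embeds in $M'/pM'$. It is annihilated by $\mathfrak m$, so it vanishes in degrees at least $n$. Nakayama's lemma gives (a).

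(b) We use the complex studied over fields in [21], with terms $C^j=\bigoplus_{|I|=n-j}M_I$. Let $\bar C=C\otimes\mathbb F_p$. For each $i$, the maps from the terms with $i\in I$ to the terms indexed by $I\setminus i$ are surjective. So $\bar C$ has the same cohomology as the subcomplex formed by their kernels, which $N_i$ annihilates. Thus $\mathfrak m$ annihilates the cohomology of $\bar C$.

The spectral sequence of local cohomology therefore reads $H^a_{\mathfrak m}(\bar C^j)\Rightarrow H^{a+j}(\bar C)$. By (9), $H^e(\bar C)$ vanishes in degrees at least $n-e$. For $e\ge1$ this includes degree $p$, because $p\ge n-1$.

As $H^e(C)\otimes\mathbb F_p$ embeds in $H^e(\bar C)$, the same vanishing holds for $C$. Also $H^0(C)$ vanishes in positive degrees, directly from the definitions. So $C$ is exact in degree $p$. The analogous complex with every summand equal to $\operatorname{Sym}(V)$ is exact. Hence the complex of the ideals $\mathcal J_I$ is exact in degree $p$.

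Apply this to the arrangement $N_i^{\oplus p}\subseteq V^{\oplus p}$. The component of multidegree $(1,\dots,1)$ is the degree-$p$ part of (10). ∎

### B. Lifting in degree $p$

Let $\hat H^j$ denote Tate cohomology of the symmetric group $\Sigma_p$. We use the following standard facts [22].

- $\hat H^0$ is the module of invariants modulo the image of the norm $\mathrm{Nm}=\sum_{\pi\in\Sigma_p}\pi$.
- All Tate groups vanish on $\mathbb Z_{(p)}$-modules induced from subgroups of order prime to $p$.
- $\hat H^j(\mathbb Z_{(p)})=0$ unless $2p-2$ divides $j$.

**Claim 6.** *Let $0\le n\le p+1$, and let $\mathcal K\subseteq V^{\otimes p}$ be the degree-$p$ part of $\mathcal K_{[n]}$. Then $\hat H^{-j}(\mathcal K)=0$ for $1\le j\le p-n$, and $\hat H^0(\mathcal K)\to\hat H^0(V^{\otimes p})$ is injective.*

*Proof.* We induct on $n$. For $n=0$, the module $V^{\otimes p}$ is a sum of trivial modules and modules induced from subgroups of order prime to $p$. The claim follows because $p<2p-2$.

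For $n\ge1$, write $V=N_{[n]}\oplus V'$, and decompose $\mathcal K$ according to which tensor factors lie in $V'$. The part with all factors in $V'$ is zero. The mixed parts are induced from $\Sigma_a\times\Sigma_{p-a}$ with $0<a<p$, so they have no Tate cohomology. We may therefore assume $N_{[n]}=V$.

Write the degree-$p$ part of (10) as $0\to\mathcal K\to Y^0\to Y^1\to\cdots$. Here $Y^e$ is indexed by the sets of size $n-1-e$. By induction,
$$\hat H^{-j}(Y^e)=0\qquad(1\le j\le p-n+1+e).$$
For $1\le j\le p-n$, all the groups $\hat H^{-j-e}(Y^e)$ vanish. Dimension shifting gives $\hat H^{-j}(\mathcal K)=0$.

Since $n\le p+1$, we also have $\hat H^{-e}(Y^e)=0$ for all $e\ge1$. Dimension shifting gives $\hat H^{-1}(Y^0/\mathcal K)=0$, so $\hat H^0(\mathcal K)$ injects into $\hat H^0(Y^0)$. By induction, a class that vanishes in $\hat H^0(V^{\otimes p})$ vanishes in each summand of $\hat H^0(Y^0)$. It is therefore zero. ∎

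*Proof of Lemma 7.* We induct on $n$, the case $n=1$ being clear. The image of $\mathcal K_{[n]}$ is an ideal, and $\mathcal J_{[n]}$ is generated by its part in $\operatorname{Sym}(N_{[n]})$. So we may assume $N_{[n]}=V$. Let $F\in\mathcal J_{[n]}$ be homogeneous of degree $k$.

If $k<p$, then $k!$ is invertible, and the symmetric tensor representing $F$ lies in $\mathcal K_{[n]}$.

If $k>p$, then $k\ge n$. Use Claim 5(a), the induction hypothesis, and the inclusion $N_i\mathcal K_{[n]\setminus i}\subseteq\mathcal K_{[n]}$.

If $k=p$, let $g\in V^{\otimes p}$ be any preimage of $F$. The norm on $(V/N_i)^{\otimes p}$ factors through $\operatorname{Sym}^p(V/N_i)$, so $\mathrm{Nm}\,g\in\mathcal K$. By Claim 6, $\mathrm{Nm}\,g=\mathrm{Nm}\,g'$ for some $g'\in\mathcal K$. Project to the torsion-free module $\operatorname{Sym}^p(V)$ and cancel $p!$. This shows that $g'$ maps to $F$. ∎

### C. Passing to Lie polynomials

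We now prove Lemma 4. Let $\mathfrak L$ and $\mathfrak L_i$ be the free Lie algebras over $\mathbb Z_{(p)}$ on $E$ and $\mathcal X_i$. Let $V$ be the part of $\mathfrak L$ of degree at most $k$, and put $N_i=V\cap\ker\pi_i$.

The ideal $\sum_{i\in I}\ker\pi_i$ is generated by the differences $x-x'$ with $x_i=x'_i$ for some $i\in I$. Its quotient is the free Lie algebra on the resulting equivalence classes, which is a free module in each degree. Hence $(V;N_1,\dots,N_n)$ is an arrangement.

Filter $\mathbb Z_{(p)}\langle E\rangle$ by the spans of products of at most $j$ Lie polynomials. By the Poincaré–Birkhoff–Witt theorem for free modules, the associated graded algebra is naturally $\operatorname{Sym}(\mathfrak L)$.

Suppose that $u$ lies in level $j\ge2$. Its symbol lies in $\operatorname{Sym}^j(V)$. Each $\pi_iu$ lies in level one, so the symbol vanishes in every $\operatorname{Sym}^j(\mathfrak L_i)$. By Lemma 7 it lifts to a tensor in $V^{\otimes j}$ that is annihilated by every $\pi_i$.

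Multiply out this tensor in $\mathbb Z_{(p)}\langle E\rangle$ and take the part $u'$ of degree $k$. Then $\pi_iu'=0$ for all $i$, and $u-u'$ lies in level $j-1$. Repeating this step, we reach a Lie polynomial over $\mathbb Z_{(p)}$ with the same images as $u$. Clearing denominators proves Lemma 4. ∎

## Appendix D: Proof of Lemma 5

We use two properties of $\alpha$ and $\beta$. First, they generate $R$ over $\mathbb F_p$, because $\alpha^{|K|}=\lambda$. Second, a nonzero polynomial over $\mathbb F_p$ of total degree less than $L$ takes a unit value at $(\alpha,\beta)$. Indeed, the constant term of that value is a nontrivial combination of distinct powers $\lambda^{a+Lb}$ with exponents below $d$.

View $B$ as an element of $W^*\otimes_{\mathbb F_p}W^*$. Let $\alpha,\beta$ act on the first factor, and let indeterminates $X,Y$ act as $\alpha,\beta$ on the second. Then
$$\partial_\alpha B=(\alpha-X)B,\qquad\partial_\beta B=(\beta-Y)B.$$
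Both lie in $U\otimes W^*$ for some $\mathbb F_p$-subspace $U\subseteq W^*$ of dimension at most $2q$. Consider the $\mathbb F_p[X,Y]$-linear map
$$\Xi:U[X,Y]^2\to W^*[X,Y],\qquad\Xi(F,G)=(\beta-Y)F-(\alpha-X)G.$$
Its matrix has at most $4q$ columns, and its entries have degree at most one. Let this matrix act on vectors with entries in the second factor $W^*$. Then $(\partial_\alpha B,\partial_\beta B)$ is in its kernel.

Choose a nonzero minor $\delta$ of maximal size, and call its columns pivot columns. The degree of $\delta$ is at most $4q<L$, so $\delta$ acts invertibly on $W^*$. For each nonpivot column $j$, Cramer's rule gives a polynomial kernel vector $(F_j,G_j)$ of degree at most $4q$. It has entry $\delta$ in column $j$ and zero in the other nonpivot columns. It follows that
$$(\partial_\alpha B,\partial_\beta B)=\sum_j(F_j,G_j)\,w_j\qquad\text{for some }w_j\in W^*.$$
To see this, choose the $w_j$ to match the nonpivot entries. The difference is a kernel vector supported on the pivot columns, and it vanishes because $\delta$ acts invertibly.

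Divide $G_j$ by $\beta-Y$ to get $G_j=(\beta-Y)Q_j+G'_j$ with $G'_j\in W^*[X]$. The coefficients of $Q_j$ lie in
$$U'=U+\beta U+\dots+\beta^{4q-1}U,\qquad\dim U'\le8q^2 .$$
The kernel equation becomes
$$(\beta-Y)\big(F_j-(\alpha-X)Q_j\big)=(\alpha-X)G'_j .$$
Comparing leading coefficients in $Y$, and then in $X$, gives $F_j=(\alpha-X)Q_j$ and $G'_j=0$.

Set $N=\sum_jQ_jw_j\in U'\otimes W^*$. This form has rank at most $8q^2$, and $\partial_\alpha(B-N)=\partial_\beta(B-N)=0$. Since $\alpha$ and $\beta$ generate $R$, the form $B-N$ is balanced. ∎

## Appendix E: Proof of Lemma 6

(a) Let $\delta$ be the modulus of the given average. Cauchy–Schwarz in $v$ gives
$$\delta^2\le\mathbb E_{v,w,w'}\,b_2(w)\overline{b_2(w')}\,b_3(v+w)\overline{b_3(v+w')}\,\omega^{M(v,w-w')}.$$
Substitute $v=y-w-w'$. For each fixed $y$, the average has the form
$$\mathbb E_{w,w'}\,b(w)b'(w')\,\omega^{M(w,w')-M(w',w)}$$
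with $|b|,|b'|\le1$. Its modulus is at most $p^{-\operatorname{rank}(M-M^T)/2}$. Hence the rank is $O(r)$.

(b) Gowers' argument ([15, Prop. 6.1]; see [16, Sec. 5] for general groups) shows that, under our hypothesis, the graph of $\theta$ over $Y$ contains at least $2^{-O(r)}|W|^3$ additive quadruples. By the Balog–Szemerédi–Gowers theorem, the graph has a subset $\Gamma$ with $|\Gamma|\ge2^{-O(r)}|W|$ and $|\Gamma+\Gamma|\le2^{O(r)}|\Gamma|$.

By [17, Thm. 1.1], a finite subset $\Gamma$ of an $\mathbb F_p$-vector space with $|\Gamma+\Gamma|\le c|\Gamma|$ is covered by $(2c)^{O(p^3)}$ cosets of a subspace of size at most $|\Gamma|$. So one coset of a subspace of size at most $|W|$ contains at least $2^{-O(r)}|W|$ points of the graph.

The projection of that subspace to $W$ then has a kernel of size $2^{O(r)}$. Hence the coset is covered by $2^{O(r)}$ graphs of affine maps. We conclude that $\theta(v)=M(v,\cdot)+\theta_0$ on a dense subset of $Y$, for some bilinear form $M$.

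For a suitable bounded function $b$, the average
$$\mathbb E_{v,w}\,b(v)\,\overline{g(w)}\,\omega^{-\theta_0(w)}\,g(v+w)\,\omega^{-M(v,w)}$$
is therefore large. By (a), $M$ differs from $S=\frac12(M+M^T)$ by a form of rank $O(r)$. On a further dense subset, $\theta(v)-S(v,\cdot)$ thus equals a constant $\theta_1$.

Finally, put $g'(a)=g(a)\omega^{-\frac12S(a,a)}$, with the exponent computed in $\mathbb F_p$. Then $\widehat{\Delta_vg'}(\theta_1)$ is large for a dense set of $v$. Since
$$\mathbb E_v|\widehat{\Delta_vg'}(\theta_1)|^2=\sum_\xi|\widehat{g'}(\xi+\theta_1)|^2\,|\widehat{g'}(\xi)|^2\le\max_\xi|\widehat{g'}(\xi)|^2,$$
some $\widehat{g'}(\xi)$ is large. Take $Q(a)=\frac12S(a,a)+\xi(a)$. ∎
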